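\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\DeclareMathOperator{\cost}{cost}

\begin{document}
\title{Star Inventory Routing with Facility Location without Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{SIRPFL without Linear Programming}
\institute{}
\maketitle

\begin{abstract}
The Star Inventory Routing Problem with Facility Location (SIRPFL) asks where to open depots and when to send direct deliveries to clients, so as to minimize the sum of opening, routing and holding costs. For metric distances and monotone holding costs, Jiao and Ravi rounded time-indexed linear programs to approximate its Uncapacitated, Capacitated Splittable and Capacitated Unsplittable variants within factors $12$, $24$ and $48$. Under the same assumptions, we give a short self-contained proof of all three results, with factors $3$, $6$ and $9$. A shortest path computation summarizes each client by one function of its distance to a depot, in which the vehicle capacity appears only as a linear term. The greedy rule of Mettu and Plaxton, applied directly to these functions, then chooses the depots. Byrka and Lewandowski obtained smaller factors by a much longer argument; our aim is the simplicity of the proof.

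\keywords{Inventory Routing Problem \and Facility Location \and Approximation Algorithms \and Greedy Algorithms.}
\end{abstract}

\section{Introduction}
We revisit the problem of choosing depots and delivery schedules together. A supplier who opens more depots pays more up front but shortens its trips. A supplier who visits a client more often pays for more trips but stores less there. The two decisions interact, because the best frequency of visits depends on how far away the depot is. Jiao and Ravi~\cite{JR19} formulated this problem for direct depot-to-client trips and proved that it has constant-factor approximations, with or without vehicle capacities.

Their proof rounds a fractional solution in both time and space. We show that no fractional solution is needed. When choosing depots, we use little about the schedules beyond the fact that tripling a client's distance to its depot at most triples the cost of serving it.

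\subsection{Problem Definitions}
\label{sect:defs}
An instance of the \emph{Star Inventory Routing Problem with Facility Location (SIRPFL)} has a finite set $V$ of locations with distances $w_{uv}$, opening costs $f_u$, and days $1,\ldots,T$. Location $v$ has a demand of $d^v_t$ units due by day $t$. Each of these units incurs a holding cost $h^v_{s,t}$ if it arrives on day $s\le t$. All data are nonnegative rationals, listed explicitly. As in the proofs of~\cite{JR19}, we assume throughout that
\begin{itemize}
\item distances are \emph{metric}: they are symmetric and obey the triangle inequality, as shortest path distances in an undirected graph do;
\item holding costs are \emph{monotone}: $h^v_{s,t}\ge h^v_{s',t}$ whenever $s\le s'\le t$.
\end{itemize}
Write $D_v=\sum_t d^v_t$. The set of \emph{clients} is $C=\{v: D_v>0\}$, which we take to be nonempty.

A solution opens facilities at some locations and delivers every demand on time by \emph{trips}. A trip goes from an open facility $u$ to one client $v$ on one day and costs $w_{uv}$. Any number of trips may be made per day. The goal is to minimize the total opening, trip and holding cost. In the \emph{Uncapacitated} variant a trip may carry any amount. In the \emph{Capacitated} variants a trip carries at most $U$ units, and every $d^v_t$ is at most $U$. A demand may be divided among trips and days in the \emph{Splittable} variant, and must travel on a single trip in the \emph{Unsplittable} variant.

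The \emph{Inventory Access Problem (IAP)} is the case of one client and one facility that is already open. It has the same three variants.

\subsection{Contributions}
\begin{enumerate}
\item We reprove the main result of~\cite{JR19}, the approximation guarantees for the three variants of SIRPFL with metric distances and monotone holding costs (Theorem~\ref{thm:main}). One deterministic algorithm and one analysis cover all three variants. The factors compare as follows.

\medskip
\begin{tabular}{l|c|c|c}
SIRPFL & \ \cite{JR19}\ \ & \ \cite{BL19}\ \ & \ This paper \\ \hline
Uncapacitated & 12 & 1.488 & 3 \\ \hline
Capacitated Splittable & 24 & 3.236 & 6 \\ \hline
Capacitated Unsplittable\ \ & 48 & 6.029 & 9
\end{tabular}
\medskip

\item The proof uses no outside result other than the computation of shortest paths. It has no linear program, either in the algorithm or in the analysis. It also avoids the reduction to facility location with penalties and the factor-revealing programs of~\cite{BL19}.

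\item Capacities are handled by adding one linear term to each client's cost. This replaces the LP rounding for Capacitated IAP on which both earlier proofs rely. For IAP itself it gives factors $2$ (splittable) and $3$ (unsplittable), in place of the factors $3$ and $6$ of~\cite{JR19}.
\end{enumerate}

Section~\ref{sect:related} describes the earlier proofs and the sources of our ingredients. Section~\ref{sect:IAP} schedules the deliveries to one client, and Section~\ref{sect:SIRPFL} chooses the facilities. These two sections contain the entire proof. Section~\ref{sect:conclusion} closes with a remark and a question.

\section{Related Work}
\label{sect:related}

{\bf SIRPFL:} Jiao and Ravi~\cite{JR19} use relaxations with a variable for each facility, client, delivery day and deadline. They select disjoint time intervals for each client, and then disjoint balls in the metric. Their capacitated results need a second, stronger relaxation and a repacking step.

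The closest work to ours is by Byrka and Lewandowski~\cite{BL19}. They observed that a client's optimal lot-sizing cost is a nondecreasing concave function of its distance to a facility, and that scaling up the distance scales this cost by at most the same factor. We take from them the idea of summarizing a client by such a function. They go on to replace each client by many weighted clients with penalties. They solve the resulting instance by combining LP rounding with a greedy algorithm that is analyzed through factor-revealing programs. For capacities, they run the LP-based IAP algorithms of~\cite{JR19} at each relevant distance and post-process the outputs, since approximate costs need not be concave. Our function is given by a formula, and we use it as it stands.

{\bf UFL:} Approximation factors for metric Uncapacitated Facility Location range from the $3.16$ of Shmoys, Tardos and Aardal~\cite{STA97} to the threshold of about $1.463$ reached in recent work; see~\cite{HMM26}. We build on the $3$-approximation of Mettu and Plaxton~\cite{MP03}. The radii, the greedy rule and the sharing of opening costs in Section~\ref{sect:SIRPFL} are theirs in the case of connection costs linear in distance. Inamdar, Pai and Pemmaraju~\cite{IPP18} extended that algorithm to penalties, that is, to costs of the form $\min\{x,p_v\}$ at distance $x$, with an analysis by LP duality. Our equation for the radii extends theirs to other cost functions.

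{\bf Lot-Sizing and Capacities:} The dynamic program in Section~\ref{sect:IAP} is that of Wagner and Whitin~\cite{WW58}, with a bound on the number of orders. Replacing a charge per vehicle by a fixed charge plus a linear one is a standard device. It is used for soft-capacitated facility location by Mahdian, Ye and Zhang~\cite{MYZ06}, and for lot-sizing with stepwise costs by Molendijk~\cite{Mol18}. Bounding the routing cost from below by distance times load over capacity goes back to Haimovich and Rinnooy Kan~\cite{HR85}. For unsplittable demands we use the half-full packing argument from bin packing, which also appears in~\cite{JR19}.

\section{Uncapacitated and Capacitated IAP}
\label{sect:IAP}
This section estimates the cost of serving a fixed client $v$ from distance $x$. To treat the variants together, let $\lambda=0$, $1$ or $2$ in the Uncapacitated, Capacitated Splittable or Capacitated Unsplittable variant, respectively. When $\lambda=0$, read $\lambda/U$ as $0$.

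For $1\le k\le T$, let $H_v(k)$ be the least holding cost of serving $v$ with at most $k$ delivery days, ignoring capacities. Once the days are chosen, monotonicity makes it optimal to deliver each demand whole on the last chosen day that meets its deadline. So consider the digraph on $1,\ldots,T+1$ in which each arc $(s,s')$ with $s<s'$ has length $\sum_{t=s}^{s'-1} d^v_t h^v_{s,t}$. Then $H_v(k)$ is the least length of a path with at most $k$ arcs that starts no later than the first positive demand of $v$ and ends at $T+1$. The tails of its arcs are the delivery days. Hence $H_v(k)$, and a schedule attaining it without splitting demands, can be found in polynomial time.

We budget one trip per delivery day and $\lambda/U$ further trips per unit of demand. The second amount is the same for all schedules, so it does not affect the choice of days. Accordingly, for $x\ge 0$ define
\begin{equation}
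\label{eq:g}
g_v(x)=\min_{1\le k\le T}\left\{\Bigl(k+\frac{\lambda D_v}{U}\Bigr)x+H_v(k)\right\}.
\end{equation}
This is a minimum of $T$ lines with positive slopes and nonnegative intercepts. Therefore $g_v$ is continuous, increasing and unbounded, and
\begin{equation}
\label{eq:scale}
g_v(3x)\le 3g_v(x).
\end{equation}

\begin{algorithm}
\caption{Deliveries to $v$ from distance $x$}
\label{algor:IAP}
\begin{algorithmic}[1]
\State Take a $k$ attaining the minimum in~\eqref{eq:g}, and the schedule found for $H_v(k)$.
\For{each delivery day, with total load $L$}
\State If $\lambda=0$, make one trip.
\State If $\lambda=1$, make $\lceil L/U\rceil$ trips.
\State If $\lambda=2$, start with one trip per demand. While some two trips have combined load at most $U$, merge them.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:upper}
Algorithm~\ref{algor:IAP} serves $v$ feasibly, with trip and holding cost at most $g_v(x)$ in total.
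\end{proposition}
\begin{proof}
Feasibility holds by construction. A day with load $L$ uses at most $1+\lambda L/U$ trips. This is immediate for $\lambda\le 1$. For $\lambda=2$, it holds because all trips but at most one carry more than $U/2$ when merging stops. Summing over the at most $k$ days gives at most $k+\lambda D_v/U$ trips, each of cost $x$. The holding cost is $H_v(k)$. \qed
\end{proof}

\begin{proposition}
\label{prop:lower}
Any feasible way of serving $v$ by trips of length at least $x$ has trip and holding cost at least $g_v(x)/(1+\lambda)$ in total.
\end{proposition}
\begin{proof}
Suppose it makes $n$ trips on $k$ distinct days and has holding cost $H$, so that it costs at least $nx+H$. Then $k\le n$ and $H_v(k)\le H$. In the capacitated variants also $D_v\le nU$. Substituting in~\eqref{eq:g} gives $g_v(x)\le(1+\lambda)nx+H\le(1+\lambda)(nx+H)$. \qed
\end{proof}

Taking $x$ to be the distance from the client to the facility settles IAP.

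\begin{theorem}
\label{thm:IAP}
For monotone holding costs, Algorithm~\ref{algor:IAP} is exact for Uncapacitated IAP, a $2$-approximation for Capacitated Splittable IAP, and a $3$-approximation for Capacitated Unsplittable IAP.
\end{theorem}

\section{Uncapacitated and Capacitated SIRPFL}
\label{sect:SIRPFL}
From now on, days and capacities enter only through the functions $g_v$. For a nonempty set $X\subseteq V$, let $X(v)$ be a location in $X$ closest to $v$, and put
\[
\cost(X)=\sum_{u\in X}f_u+\sum_{v\in C}g_v\bigl(w_{X(v)v}\bigr).
\]
We will find a set whose cost is within a factor $3$ of the minimum.

The idea is to let nearby clients pay for a facility. Every client within some radius of $u$ is billed as if it stood at exactly that radius, and the surplus goes toward $f_u$. Formally, the \emph{radius} $r_u$ is the least $r\ge0$ with
\begin{equation}
\label{eq:radius}
\sum_{v\in C}\Bigl(g_v\bigl(\max\{r,w_{uv}\}\bigr)-g_v(w_{uv})\Bigr)=f_u.
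\end{equation}
It exists because the left side vanishes at $r=0$ and is continuous, nondecreasing and unbounded. The left side is also piecewise linear. Each breakpoint is a distance $w_{uv}$ or a crossing of two lines in~\eqref{eq:g} for some client. So $r_u$ is found by evaluating the left side at these $O(|C|T^2)$ points and solving one linear equation.

Define the \emph{billed distance} $R_{uv}=\max\{r_u,w_{uv}\}$ and the \emph{share} $p_{uv}=g_v(R_{uv})-g_v(w_{uv})\ge0$. Equation~\eqref{eq:radius} says that $f_u=\sum_{v\in C}p_{uv}$. Substituting this in the definition of $\cost(X)$ gives, for every nonempty $X$,
\begin{equation}
\label{eq:identity}
\cost(X)=\sum_{v\in C}\Bigl(g_v\bigl(R_{X(v)v}\bigr)+\sum_{u\in X\setminus\{X(v)\}}p_{uv}\Bigr).
\end{equation}

\begin{algorithm}
\caption{$3(1+\lambda)$-approximation for SIRPFL}
\label{algor:SIRPFL}
\begin{algorithmic}[1]
\State Compute all radii $r_u$ and set $F\leftarrow\emptyset$.
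\For{$u\in V$ in nondecreasing order of $r_u$}
\State Add $u$ to $F$ unless some $b\in F$ has $w_{bu}\le 2r_u$.
\EndFor
\State Open $F$, and serve each client $v$ from $F(v)$ by Algorithm~\ref{algor:IAP}.
\end{algorithmic}
\end{algorithm}

\noindent The first location scanned is opened, so the final set $F$ is nonempty.

\begin{lemma}
\label{lem:greedy}
Let $v$ be a client and let $a=F(v)$. Then $p_{bv}=0$ for all $b\in F\setminus\{a\}$, and $R_{av}\le 3R_{uv}$ for all $u\in V$.
\end{lemma}
\begin{proof}
Let $b\in F\setminus\{a\}$. Whichever of $a$ and $b$ was scanned later has radius $\max\{r_a,r_b\}$ and was still added. Since $a$ is closest to $v$,
\[
2\max\{r_a,r_b\}<w_{ab}\le w_{av}+w_{bv}\le 2w_{bv}.
\]
Thus $r_a$, $r_b$ and $w_{av}$ are all at most $w_{bv}$, which gives $R_{av}\le w_{bv}=R_{bv}$. It follows that $p_{bv}=0$, and that $a$ has the least billed distance to $v$ among the members of $F$.

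Now let $u\in V$. Some $b\in F$ has $r_b\le r_u$ and $w_{bu}\le 2r_u$, namely $u$ itself or the facility that excluded it. Both $r_b$ and $w_{bv}$ are then at most $2r_u+w_{uv}$. Hence $R_{av}\le R_{bv}\le 2r_u+w_{uv}\le 3R_{uv}$. \qed
\end{proof}

\begin{proposition}
\label{prop:three}
For every nonempty $X\subseteq V$, we have $\cost(F)\le 3\cost(X)$.
\end{proposition}
\begin{proof}
We have
\begin{align*}
\cost(F)&=\sum_{v\in C}g_v\bigl(R_{F(v)v}\bigr) &&\text{(by \eqref{eq:identity} and Lemma~\ref{lem:greedy})}\\
&\le\sum_{v\in C}g_v\bigl(3R_{X(v)v}\bigr) &&\text{(by Lemma~\ref{lem:greedy}, as $g_v$ is increasing)}\\
&\le3\sum_{v\in C}g_v\bigl(R_{X(v)v}\bigr) &&\text{(by \eqref{eq:scale})}.
\end{align*}
The last sum is at most $\cost(X)$ by~\eqref{eq:identity}, since shares are nonnegative. \qed
\end{proof}

It remains to compare $\cost$ with the true objective.

\begin{theorem}
\label{thm:main}
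For metric distances and monotone holding costs, Algorithm~\ref{algor:SIRPFL} runs in polynomial time and is a $3$-approximation for Uncapacitated SIRPFL, a $6$-approximation for Capacitated Splittable SIRPFL, and a $9$-approximation for Capacitated Unsplittable SIRPFL.
\end{theorem}
\begin{proof}
The schedules and radii are computed in polynomial time as described above, and the remaining steps are sorting, scanning and merging. Let an optimal solution have value $\mathrm{OPT}$ and open the set $X$. Each of its trips to $v$, from whichever facility, has length at least $w_{X(v)v}$. Applying Proposition~\ref{prop:lower} to every client gives $\cost(X)\le(1+\lambda)\mathrm{OPT}$. By Propositions~\ref{prop:upper} and~\ref{prop:three}, the algorithm's solution is feasible and costs at most $\cost(F)\le3\cost(X)\le3(1+\lambda)\mathrm{OPT}$. \qed
\end{proof}

\section{Conclusion}
\label{sect:conclusion}
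For metric distances and monotone holding costs, shortest paths and one greedy scan approximate the three variants of SIRPFL within factors $3$, $6$ and $9$. This implies the guarantees $12$, $24$ and $48$ of Jiao and Ravi. We compare directly with an optimal solution, and make no claim about the integrality gaps of their relaxations.

Section~\ref{sect:IAP} can also be paired with a stronger facility location algorithm. The proof of Theorem~\ref{thm:main} turns any $\alpha$-approximation for minimizing $\cost(X)$ into an $\alpha(1+\lambda)$-approximation for SIRPFL. Byrka and Lewandowski~\cite{BL19} give $\alpha=1.488$ whenever the distances are metric and all $g_v$ are nondecreasing and concave, as the functions~\eqref{eq:g} are. Granting their result, which Theorem~\ref{thm:main} does not use, their capacitated factors $3.236$ and $6.029$ become $2.976$ and $4.464$. We leave open whether the loss of $1+\lambda$ can be reduced by an equally short argument.

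\end{document}
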